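# A Short Convergence Proof for the Modified Combined Relaxation Method in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng and Yao gave a weak convergence theorem for a modified combined relaxation method applied to solvable, differentiable, monotone equilibrium problems in a Hilbert space. We give a short, self-contained proof. Their hypotheses include the weak-to-strong sequential continuity of the auxiliary mappings and of the diagonal partial gradient of the bifunction. We observe that the first of these makes the bounded subsets of the feasible set relatively compact, and the rest of the proof is built on the gradient inequality for convex functions. Under their hypotheses, even with the local Lipschitz condition deleted, the convergence is strong. A separate argument shows that weak convergence persists if the weak-to-strong continuity of the auxiliary mappings is deleted as well.

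**Key Words.** Monotone equilibrium problems, combined relaxation methods, line search, strong convergence, weak convergence.

## 1. Introduction

Let $\Omega$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $\pi_\Omega$, and let $f$ be a real bifunction vanishing on the diagonal. The equilibrium problem (EP) asks for a point $x^*\in\Omega$ with

$$f(x^*,y)\ge 0,\qquad \forall y\in\Omega. \tag{1}$$

Its solution set is written $\Omega^*$.

For monotone differentiable $f$ and $H=\mathbb R^n$, Konnov (Ref. 1) solved the EP (1) by a combined relaxation method with a derivative-free line search. Zeng and Yao (Ref. 2) carried the method to Hilbert spaces, allowing nonlinear auxiliary mappings, relaxation, and errors. Their main result (Ref. 2, Theorem 3.1) is the weak convergence of the iterates to a solution. Their analysis goes through a skew-symmetry identity for the partial gradients, a Minty lemma, the KKM theorem, a lower bound for the stepsizes drawn from a local Lipschitz condition, and the uniqueness of weak cluster points. We know of no other proof of this theorem. Later line search results in Hilbert spaces, such as Refs. 3–4, concern other algorithms and assume that $f$ is jointly weakly continuous.

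In this paper, we prove the theorem without any of these five ingredients. Two observations make this possible. First, the auxiliary mappings of Ref. 2 are both strongly monotone and weak-to-strong continuous, so bounded sequences in $\Omega$ have strong cluster points. It is then enough to examine one such point. Second, the gradient inequality, applied at a rejected trial point, controls the line search directly. Thus, we never differentiate $f$ in its first variable and need no lower bound for the stepsizes.

The other tools are standard, and we prove them where they occur. The Fejér-type estimate in Lemma 3.1 is essentially that of Refs. 1–2. Examining the last rejected step is a familiar device for Armijo searches; see Iusem and Svaiter (Ref. 5) for variational inequalities and Refs. 3, 4, 6 for equilibrium problems.

Sections 2 and 3 contain the whole proof. Section 4 is a supplement, which obtains weak convergence without the hypothesis responsible for compactness.

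## 2. Preliminary Considerations

We number the assumptions as in Ref. 2. The first three are in force throughout.

- **(A1)** The nonempty closed convex set $\Omega$ lies in an open convex set $\Lambda\subseteq H$.
- **(A2)** $f:\Lambda\times\Lambda\to\mathbb R$ is differentiable. For all $x,y\in\Lambda$, the function $f(x,\cdot)$ is convex, $f(x,x)=0$, and $f(x,y)+f(y,x)\le0$.
- **(A3)** $\Omega^*\neq\emptyset$.

Differentiability is meant in the Fréchet sense; Remark 4.1 covers the Gâteaux sense. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. Recall that $\Omega$ is weakly closed and that bounded sequences in $H$ have weakly convergent subsequences.

Let $f'_y$ be the gradient of $f$ in its second variable and put $g(x)=f'_y(x,x)$. For $x,y,u\in\Lambda$, convexity gives

$$\langle f'_y(x,y),u-y\rangle\le f(x,u)-f(x,y), \tag{2}$$

and in particular

$$\langle g(x),u-x\rangle\le f(x,u). \tag{3}$$

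**Proposition 2.1.** The mapping $f'_y$ is bounded near each point $(\bar x,\bar y)\in\Lambda\times\Lambda$.

**Proof.** By continuity, there are $r,M>0$ such that $f(x,y)$ is defined and $|f(x,y)|\le M$ whenever $x,y$ are within $2r$ of $\bar x,\bar y$. If $x,y$ are within $r$ of $\bar x,\bar y$, the supremum in (2) over $\|u-y\|\le r$ gives $r\|f'_y(x,y)\|\le 2M$. $\square$

**Proposition 2.2.** Suppose that some $A:\Omega\to H$ is weak-to-strong sequentially continuous and satisfies $\langle Ax-Ay,x-y\rangle\ge\tau\|x-y\|^2$ on $\Omega$, with $\tau>0$. Then, every bounded sequence in $\Omega$ has a subsequence converging strongly to a point of $\Omega$.

**Proof.** Take a subsequence $u_k\rightharpoonup u\in\Omega$. Then, $\tau\|u_k-u\|\le\|Au_k-Au\|\to0$. $\square$

## 3. The Method and Its Convergence

The method of Ref. 2 is as follows.

**Algorithm 3.1.**

**Step 0.** Fix $y_0\in\Omega$, $\alpha,\beta\in(0,1)$, $\gamma\in(0,2)$, $\tilde\theta\in(0,1]$, and $0<\tau'\le\tau''<\infty$. Fix mappings $A_k:\Omega\to H$, $k\ge0$, satisfying

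$$\langle A_kx-A_ky,x-y\rangle\ge\tau'\|x-y\|^2,\qquad \|A_kx-A_ky\|\le\tau''\|x-y\| \tag{4}$$

for all $x,y\in\Omega$. Repeat Steps 1 and 2 for $k=0,1,\dots$

**Step 1.** Find $z_k\in\Omega$ with

$$\langle g(y_k)+\tfrac12(A_kz_k-A_ky_k),\,x-z_k\rangle\ge0,\qquad\forall x\in\Omega. \tag{5}$$

Stop if $z_k=y_k$. Otherwise, put $\Delta_k=\langle g(y_k),y_k-z_k\rangle$ and let $\theta_k$ be the first of the numbers $t=\tilde\theta,\beta\tilde\theta,\beta^2\tilde\theta,\dots$ for which

$$f(y_k+t(z_k-y_k),y_k)\ge\alpha t\Delta_k. \tag{6}$$

Put $x_k=y_k+\theta_k(z_k-y_k)$.

**Step 2.** Put $f_k=f(x_k,y_k)$ and $g_k=f'_y(x_k,y_k)$. Stop if $g_k=0$. Otherwise, put $\lambda_k=\gamma f_k/\|g_k\|^2$ and

$$y_{k+1}=(1-\alpha_k-\beta_k)y_k+\alpha_k\pi_\Omega(y_k-\lambda_kg_k)+\beta_ke_k, \tag{7}$$

where $\alpha_k,\beta_k\ge0$, $\alpha_k+\beta_k\le1$, and $e_k\in\Omega$ represents an error.

The remaining hypotheses of the Zeng–Yao theorem are listed below. Assumption (A5) is recorded only for comparison.

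- **(A4)** Each $A_k$ is weak-to-strong sequentially continuous on $\Omega$.
- **(A5)** $f(\cdot,y)$ has a locally Lipschitz gradient for every $y\in\Omega$.
- **(A6)** $g$ is weak-to-strong sequentially continuous on $\Omega$.
- **(C)** $\alpha_k\ge\delta>0$ for all $k$, $\sum_k\beta_k<\infty$, and $\{e_k\}$ is bounded.

As in that theorem, we suppose from now on that the algorithm generates an infinite sequence. All the points $x_k,y_k,z_k$ lie in $\Omega$. From (5) with $x=y_k$, together with (4) and (6), we get

$$\Delta_k\ge\tfrac12\tau'\|z_k-y_k\|^2>0,\qquad f_k\ge\alpha\theta_k\Delta_k>0. \tag{8}$$

Hence, by the Cauchy–Schwarz inequality,

$$\|x_k-y_k\|\le\|z_k-y_k\|\le2\|g(y_k)\|/\tau'. \tag{9}$$

**Lemma 3.1.** Let (A1)–(A3) and (C) hold. Then, $\|y_k-p\|$ converges for every $p\in\Omega^*$, and $\sum_k\lambda_kf_k<\infty$. In particular, $\{y_k\}$ is bounded and $f_k/\|g_k\|\to0$.

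**Proof.** Let $u\in\Omega$. Since $\pi_\Omega$ is nonexpansive, (2) and $\lambda_k\|g_k\|^2=\gamma f_k$ give

$$
\begin{aligned}
\|\pi_\Omega(y_k-\lambda_kg_k)-u\|^2&\le\|y_k-u\|^2+2\lambda_k\langle g_k,u-y_k\rangle+\lambda_k^2\|g_k\|^2\\
&\le\|y_k-u\|^2+\lambda_k[2f(x_k,u)-(2-\gamma)f_k].
\end{aligned}
$$

By (7) and the convexity of $\|\cdot\|^2$,

$$\|y_{k+1}-u\|^2\le\|y_k-u\|^2+\alpha_k\lambda_k[2f(x_k,u)-(2-\gamma)f_k]+\beta_k\|e_k-u\|^2. \tag{10}$$

Take $u=p\in\Omega^*$, so that $f(x_k,p)\le-f(p,x_k)\le0$. By (C) and (10), the numbers

$$a_k=\|y_k-p\|^2+\sum_{j\ge k}\beta_j\|e_j-p\|^2$$

are finite and satisfy $0\le a_{k+1}\le a_k-\delta(2-\gamma)\lambda_kf_k$. Therefore, $a_k$ converges, as does $\|y_k-p\|$, and the terms $\lambda_kf_k=\gamma(f_k/\|g_k\|)^2$ are summable. $\square$

**Lemma 3.2.** Let (A1), (A2), (A6) hold. If $y_k\rightharpoonup\bar y$ and $f_k\to0$ along a subsequence, then $\bar y\in\Omega^*$.

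**Proof.** We work along this subsequence. We have $\bar y\in\Omega$ and $g(y_k)\to g(\bar y)$, so $z_k-y_k$ is bounded by (9).

We claim that $\Delta_k\to0$. Otherwise, pass to a further subsequence on which $\Delta_k\ge\varepsilon>0$. Then, $\theta_k\to0$ by (8). So, for large $k$, the step $t_k=\theta_k/\beta$ was tried in (6) and rejected. Put $w_k=y_k+t_k(z_k-y_k)\in\Omega$. By (3),

$$t_k\langle g(w_k),y_k-z_k\rangle\le f(w_k,y_k)<\alpha t_k\Delta_k,$$

whence

$$(1-\alpha)\Delta_k<\langle g(y_k)-g(w_k),y_k-z_k\rangle.$$

Since $t_k\to0$, we have $w_k\rightharpoonup\bar y$, and the right-hand side tends to $0$ by (A6). This contradiction proves the claim.

Now, (8) gives $z_k-y_k\to0$, and (4) gives $A_kz_k-A_ky_k\to0$. In (5), the first factor thus tends strongly to $g(\bar y)$ and the second tends weakly to $x-\bar y$. Using (3), we obtain

$$0\le\langle g(\bar y),x-\bar y\rangle\le f(\bar y,x),\qquad\forall x\in\Omega.\qquad\square$$

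The following statement contains Theorem 3.1 of Ref. 2.

**Theorem 3.1.** Let (A1)–(A4), (A6), and (C) hold. Then, every infinite sequence $\{y_k\}$ generated by Algorithm 3.1 converges strongly to a solution of the EP (1).

**Proof.** By Lemma 3.1 and Proposition 2.2 with $A=A_0$, we have $y_k\to\bar y\in\Omega$ along a subsequence. Along it, $x_k$ is bounded by (A6) and (9), so we may assume that $x_k$ converges strongly in $\Omega$ too. Then, $g_k$ is bounded along the subsequence by Proposition 2.1, and so $f_k\to0$ along it by Lemma 3.1. Lemma 3.2 gives $\bar y\in\Omega^*$. By Lemma 3.1, the whole sequence $\|y_k-\bar y\|$ converges, and its limit must be $0$. $\square$

**Remark 3.1.** The theorem presupposes the sequence $\{y_k\}$, but (A1), (A2), (A6) already ensure that each step can be executed. With $\rho=\tau'/(\tau'')^2$, the solutions of (5) are the fixed points of

$$z\mapsto\pi_\Omega[z-\rho(2g(y_k)+A_kz-A_ky_k)].$$

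By (4), this is a contraction of $\Omega$ with constant $\sqrt{1-(\tau'/\tau'')^2}$. Hence, $z_k$ exists and is unique. If $z_k=y_k$, then $y_k\in\Omega^*$ by (5) and (3). Otherwise, $\Delta_k>0$, and the line search ends because (3) gives, as $t\downarrow0$,

$$f(y_k+t(z_k-y_k),y_k)/t\ge\langle g(y_k+t(z_k-y_k)),y_k-z_k\rangle\to\Delta_k>\alpha\Delta_k.$$

In that case $g_k\ne0$, since $\langle g_k,x_k-y_k\rangle\le-f_k<0$ by (2).

**Remark 3.2.** Two steps in Ref. 2 are stated without justification. The Lipschitz constants supplied by (A5) for the different functions $f(\cdot,y_k)$ are taken to be bounded in $k$. Also, $z_k-y_k\to0$ is inferred from $\|z_k-y_k\|^2/\|g_k\|\to0$ with no bound on $g_k$. The proof above does not need the first step, and Propositions 2.1 and 2.2 supply the bound for the second.

## 4. Convergence without Assumption (A4)

By Proposition 2.2, assumption (A4) excludes feasible sets such as the unit ball of an infinite-dimensional space. The same two lemmas still give weak convergence for such sets. The additional idea is to use an earlier iterate as the point $u$ in (10). Case 2 below is related to the treatment of divergent stepsize series in Ref. 7, and it ends with the argument of Opial (Ref. 8).

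**Theorem 4.1.** Let (A1)–(A3), (A6), and (C) hold. Then, every infinite sequence $\{y_k\}$ generated by Algorithm 3.1 converges weakly to a solution of the EP (1).

**Proof.** Since $\{y_k\}$ is bounded, (A6) and weak sequential compactness show that $\{g(y_k)\}$ is bounded. By (9), so is $\{x_k\}$. Monotonicity and (3) give

$$f(x_k,u)\le-f(u,x_k)\le\langle g(u),u-x_k\rangle,\qquad\forall u\in\Lambda. \tag{11}$$

Thus, $f(x_k,y_m)$ is bounded above uniformly in $k$ and $m$. Summing (10) with $u=y_m$, we find a constant $K$ such that

$$\|y_n-y_m\|^2\le K\sum_{k=m}^{n-1}(\lambda_k+\beta_k),\qquad \forall n\ge m\ge0. \tag{12}$$

*Case 1: $\sum_k\lambda_k<\infty$.* By (12), $y_k\to\bar y$ for some $\bar y\in\Omega$. By Proposition 2.1, $g$ is bounded on a closed ball in $\Lambda$ with center $\bar y$ and some radius $2r>0$. For large $k$, the point $u_k=y_k+rg_k/\|g_k\|$ lies in this ball, and (2), (8), (11) give

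$$r\|g_k\|\le f(x_k,u_k)\le\langle g(u_k),u_k-x_k\rangle.$$

So $\{g_k\}$ is bounded. Lemma 3.1 gives $f_k\to0$, and Lemma 3.2 gives $\bar y\in\Omega^*$.

*Case 2: $\sum_k\lambda_k=\infty$.* The positive numbers $s_m=\sum_{k\ge m}\lambda_kf_k$ tend to $0$ by Lemma 3.1. Since $\sum_k\lambda_k$ diverges, there is a first index $n(m)\ge m$ with $f_{n(m)}\le\sqrt{s_m}$. By its minimality,

$$\sum_{k=m}^{n(m)-1}\lambda_k\le s_m/\sqrt{s_m}=\sqrt{s_m}.$$

Hence, $y_{n(m)}-y_m\to0$ by (12), while $f_{n(m)}\to0$ and $n(m)\to\infty$. By Lemma 3.2, every weak cluster point of $\{y_k\}$ therefore lies in $\Omega^*$.

If $p,q$ are two such points, then $\|y_k-q\|^2-\|y_k-p\|^2$ converges by Lemma 3.1, and so does $\langle y_k,p-q\rangle$. The latter limit equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$, which forces $p=q$. The bounded sequence $\{y_k\}$ thus converges weakly to a point of $\Omega^*$. $\square$

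**Remark 4.1.** Apart from (2), the proof of Theorem 4.1 uses differentiability only through the local boundedness of $g$. By (3) and the monotonicity of $f$, the mapping $g$ is monotone on the open set $\Lambda$. A monotone operator on a Hilbert space is locally bounded at each interior point of its domain (Ref. 9). So Theorem 4.1 remains true if the differentiability in (A2) is weakened to the Gâteaux differentiability of each $f(x,\cdot)$. The same holds for Theorem 3.1, because under (A4) weakly convergent sequences in $\Omega$ converge strongly, as in the proof of Proposition 2.2.
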